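# On the information limit of identifying governing equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria tend to overfit when they select a partial differential equation (PDE) from noisy data, and it has been asked how a criterion with a monotone complexity term can identify the governing equation. We show that the Bayesian information criterion (BIC) does so optimally once the noise-free states are integrated out of its likelihood and its penalty is raised to an explicit level. For arbitrary nonlinear candidates, and at every collection of solutions, this criterion attains with the exact constant the limit that binds all rules treating the experiments symmetrically. On a single stationary trajectory, a blocked version attains the limit that binds all rules. The exponent of the required penalty cannot be lowered in general. A closed-form version with the usual penalty $\log N$ is optimal among methods based on the Gram matrix of a noisy library.

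**Keywords:** Bayesian information criterion · equation discovery · incidental parameters · optimal model selection

## 1 Definitions

Suppose $N$ experiments are governed by one unknown equation, with unknown initial and boundary data that may differ between experiments. The noise-free *record* $v_i$ of experiment $i$ lists the values of the solution at some sensors, or its coefficients in an orthonormal basis of space-time. The records are deterministic, and we observe

$$y_i=v_i+w_i,\qquad v_i\in\mathcal V=\{v:\ |v(k)|\le b_k\text{ for all }k\},\qquad \sum_k b_k<\infty. \tag{1}$$

The coordinates of the noise $w_i$ are independent $\mathcal N(0,1)$ variables, and the bounds $b_k$ are known. With $d$ sensors, $b_k=0$ for $k>d$. For solutions on a rectangle with given bounds on all derivatives, expanded in Legendre polynomials, $b_k$ decays faster than every power of $k$.

A *model* $S$ is a set of library terms, or any other symbolic form, with coefficients $\xi$. Let $\mathcal V_{S,\xi}\subset\mathcal V$ be the set of records that its solutions can produce. The records *obey* $S$ if they all lie in one $\mathcal V_{S,\xi}$. We assume nothing about these sets, and there may be infinitely many models. Each model has a complexity $c(S)\ge0$, such as its number of terms.

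Thanasutives and Fukui [2024] rewrote the uncertainty-penalized BIC (UBIC) as a BIC [Schwarz, 1978] with additional parameters. They asked how a monotone complexity term could identify the governing equation, and how its weight $a_N$ could be set automatically. In (1) there really are additional parameters, namely the records. Following Kiefer and Wolfowitz [1956], we integrate them out.

Let $\gamma$ be the law of $w_1$. For a probability measure $\pi$ on $\mathcal V$, define the $\gamma$-densities

$$\ell_v(y)=\exp\Big(\sum_k v(k)y(k)-\tfrac12|v|^2\Big),\qquad f_\pi=\int \ell_v\,d\pi(v).$$

Let $\mathcal P_S$ consist of the finitely supported $\pi$ carried by a single $\mathcal V_{S,\xi}$. The *latent-state BIC* reads as

$$\mathrm{LBIC}(S)=-2\log\mathcal L(S)+a_N\,c(S),\qquad \mathcal L(S)=\sup_{\pi\in\mathcal P_S}\prod_{i=1}^N f_\pi(y_i). \tag{2}$$

Two quantities govern its behavior. The first is the *information against a model* $T$,

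$$\Delta_T=2N\inf_{\pi\in\mathcal P_T}K(\pi),\qquad K(\pi)=\mathrm{KL}(\bar f\,\|\,f_\pi),\qquad \bar f=\frac1N\sum_{i=1}^N\ell_{v_i}. \tag{3}$$

The second sets the penalty and is computed from the bounds alone:

$$H_N=\sum_\alpha\log(1+t_\alpha),\qquad t_\alpha=\sqrt N\,\prod_k\frac{(\sqrt3\,b_k)^{\alpha_k}}{\sqrt{\alpha_k!}}, \tag{4}$$

where $\alpha$ runs over finitely supported multi-indices.

If $\sum_k b_k^r<\infty$ with $0<r\le1$, then $H_N=O(N^{r/2})$. Indeed, $\log(1+t)\le t^r/r$, and $N^{-r/2}\sum_\alpha t_\alpha^r$ is a convergent product over $k$. Thus $H_N=O(\sqrt N)$ always, and $H_N=N^{o(1)}$ for smooth solutions. With $d$ sensors, $H_N=O((\log N)^{d+1})$, since the indices with $\max_k\alpha_k>\log N$ contribute $o(1)$.

Earlier consistency theorems for PDE discovery refine the mesh and assume an incoherent or full-rank library [He et al., 2022, Messenger and Bortz, 2022]. At a fixed noise level, consistent fitting is known for certain dynamical systems with specified invariant measures [McGoff et al., 2015] or with zero entropy [McGoff and Nobel, 2020]. Sardy et al. [2026] calibrate a penalty when the library is noise-free, while overfitting on noisy PDE data continues to be reported [Thanasutives et al., 2026]. Our notion of optimality comes from testing and order estimation on finite alphabets [Hoeffding, 1965, Merhav et al., 1989]. To our knowledge, it has not been established for any equation-discovery criterion.

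## 2 Main proof (Connecting the BIC and the information limit)

### 2.1 Repeated experiments

Here $N\ge2$, and $C$ denotes constants that depend only on $(b_k)$.

**Theorem 1.**

(a) *If the records obey $T$ and $r>0$, the probability that some model of complexity at least $c(T)+r$ scores no worse than $T$ is at most $\exp(CH_N-ra_N/2)$.*

(b) *Let the records obey $S$, and let $0<\eta<1$ and $x>0$. If*

$$(1-\eta)\Delta_T-a_N\big(c(S)-c(T)\big)>C\eta^{-1}(H_N+x)\log N\quad\text{for all }T\ne S,$$

*then $S$ is the unique minimizer of the LBIC with probability at least $1-e^{-x}$.*

(c) *Suppose a rule of any kind selects $S$ with probability at most $\varepsilon$ whenever the records obey $T$. Let $p$ be its probability of selecting $S$ at $v_1,\dots,v_N$, averaged over the orderings of the experiments. Then $\Delta_T\ge2p\log(1/\varepsilon)-C$.*

To read the theorem, take integer complexities and any $a_N$ with $a_N/(H_N\log N)\to\infty$. Let $T$ be simpler than the governing model $S$ by $r$ units. If $T$ were true, the LBIC would wrongly prefer $S$ with probability at most $e^{-(1-o(1))ra_N/2}$. For each fixed $\delta>0$, the following dichotomy holds.

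- If $\Delta_T\ge(1+\delta)ra_N$, the LBIC rejects $T$ with probability tending to one.
- If $\Delta_T\le(1-\delta)ra_N$, no symmetric rule with the same protection against overfitting selects $S$ with probability tending to one. This includes rules designed for the particular records at hand.

Models more complex than $S$ need no condition. For models of equal complexity, $\Delta_T\gg H_N\log N$ suffices, and any symmetric rule with both errors vanishing needs $\Delta_T\to\infty$. Since (b) compares $S$ with all models at once, it also applies to a shortlist produced by any discovery method, provided the list contains $S$.

*Proof.* Put $F(y)=\exp(\sum_kb_k|y(k)|+\frac12\sum_kb_k^2)$. All moments of $F$ under $\gamma$ are finite, and $1/F\le f_\pi\le F$ for every $\pi$.

Let $h_\alpha$ be the orthonormal Hermite polynomials. Their generating function gives

$$f_\pi=\sum_\alpha c_\alpha(\pi)h_\alpha,\qquad c_\alpha(\pi)=\frac{\int v^\alpha\,d\pi}{\sqrt{\alpha!}},\qquad |c_\alpha(\pi)|\le\frac{b^\alpha}{\sqrt{\alpha!}}. \tag{5}$$

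These bounds are summable, so the series converges absolutely outside one null set that does not depend on $\pi$. We also use the hypercontractive inequality $\|h_\alpha\|_{L^4(\gamma)}\le3^{|\alpha|/2}$ [Janson, 1997].

**Step 1: rounding the mixtures.** We replace each $f_\pi$ by a random member of a fixed countable family. Random rounding of likelihoods follows an idea of Barron et al. [2008].

Let $\delta_\alpha=3^{-|\alpha|/2}N^{-1/2}$, so that $|c_\alpha(\pi)|/\delta_\alpha\le t_\alpha$. Round each $c_\alpha(\pi)/\delta_\alpha$ independently to an adjacent integer $z_\alpha$, preserving its mean. Call the law of $z=(z_\alpha)$ $Q_\pi$. Almost surely, only finitely many $z_\alpha$ are nonzero.

Let $\Pi$ be the product of the laws

$$\Pi_\alpha(j)=\frac1{1+2t_\alpha}\Big(\frac{t_\alpha}{1+t_\alpha}\Big)^{|j|},\qquad j\in\mathbb Z.$$

For one coordinate, write $t=t_\alpha$ and $m=\mathbb E|z_\alpha|\le t$. Its divergence from $\Pi_\alpha$ equals $\log(1+2t)+m\log(1+1/t)$ minus its entropy. When $t\le1$, that entropy is at least $m\log(1/m)$. The divergence is therefore at most $\log(1+2t)+\min(1,t)$ for every $t$, and

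$$\mathrm{KL}(Q_\pi\|\Pi)\le CH_N. \tag{6}$$

Under $Q_\pi$, the function $\tilde f=\sum_\alpha\delta_\alpha z_\alpha h_\alpha$ has pointwise mean $f_\pi$ and variance at most $V=\sum_\alpha\delta_\alpha^2\min(1,t_\alpha)h_\alpha^2$. By Cauchy–Schwarz and hypercontractivity,

$$\int F^7V\,d\gamma\le \frac CN\sum_\alpha\min(1,t_\alpha)\le \frac{CH_N}N. \tag{7}$$

Set $\omega=2F^4V$ and

$$g_z=\begin{cases}e^{\omega}\max\{\tilde f,\,1/(2F)\}&\text{where }\omega\le1,\\ F&\text{where }\omega>1.\end{cases}$$

This positive function depends on $z$ but not on $\pi$. We claim that, pointwise,

$$\mathbb E_{Q_\pi}\log g_z\ge\log f_\pi,\qquad \mathbb E_{Q_\pi}g_z\le f_\pi(1+3F^2\omega). \tag{8}$$

Where $\omega>1$, both inequalities follow from $1/F\le f_\pi\le F$.

Where $\omega\le1$, put $Y=\max\{\tilde f,1/(2F)\}/f_\pi$. Then $Y\ge1/(2F^2)$ and $\mathbb EY\ge1$. The truncation moves $\tilde f$ toward $f_\pi$, so $\mathbb E(Y-1)^2\le F^2V$. From $\log Y\ge Y-1-(Y-1)^2/Y$ we obtain $\mathbb E\log Y\ge-\omega$, which is the first inequality.

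Next, $(\frac12-t)_+\le\frac12(t-1)^2$ gives $\mathbb EY\le1+F^2V/2\le1+\omega/4$. The second inequality follows because $e^{5\omega/4}\le1+3\omega$ on $[0,1]$.

**Step 2: a uniform likelihood bound.** Write $R(\pi)=\sum_i\log(\bar f/f_\pi)(y_i)$. Fix $0<s\le1$ and let $Z_z=\int g_z^s\bar f^{1-s}d\gamma$. As in Zhang [2009], the arithmetic-geometric mean inequality handles the deterministic records:

$$\mathbb E\prod_i(g_z/\bar f)^s(y_i)=\prod_i\int\ell_{v_i}(g_z/\bar f)^s\,d\gamma\le Z_z^N.$$

Hence $G=\sum_z\Pi(z)Z_z^{-N}\prod_i(g_z/\bar f)^s(y_i)$ has mean at most one. For every $\pi$, Jensen's inequality, (6) and (8) give

$$\log G\ge-sR(\pi)-N\log\mathbb E_{Q_\pi}Z_z-CH_N.$$

By concavity of $t^s$, (7) and (8),

$$\mathbb E_{Q_\pi}Z_z\le\int f_\pi^s\bar f^{1-s}d\gamma+CH_N/N.$$

Apply Markov's inequality to $G$ and use $\log t\le t-1$. With probability at least $1-e^{-x}$,

$$sR(\pi)\ge N\Big(1-\int f_\pi^s\bar f^{1-s}d\gamma\Big)-CH_N-x\quad\text{for all }\pi. \tag{9}$$

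We now compare the integral with $K(\pi)$. Let $\rho=\log(\bar f/f_\pi)$ and $\psi(t)=e^{-t}-1+t$. Under $\bar f$, both $\rho$ and $\psi(\rho)$ have mean $K(\pi)$.

For $t\le0$, the power series gives $\psi(st)\le s^2\psi(t)$. For $t\ge0$, we have $\psi(st)\le s^2t^2/2$ and $\psi(t)\ge t^2/(2+t)$. Thus $\psi(st)\le s^2(1+\log N)\psi(t)$ whenever $t\le2\log N$. The remaining range satisfies

$$\int_{\rho>2\log N}\rho^2\bar f\,d\gamma\le\frac CN\int e^\rho\bar f\,d\gamma\le\frac CN\int F^3d\gamma.$$

With $s=\eta/(1+\log N)$, it follows that

$$\int f_\pi^s\bar f^{1-s}d\gamma=1-sK(\pi)+\int\psi(s\rho)\bar f\,d\gamma\le1-s(1-\eta)K(\pi)+C/N.$$

Substituting in (9), we get, with probability at least $1-e^{-x}$,

$$R(\pi)\ge(1-\eta)NK(\pi)-C\eta^{-1}(H_N+x)\log N\quad\text{for all }\pi. \tag{10}$$

**Step 3: parts (a) and (b).** If the records obey a model, their empirical measure is admissible for it. Its likelihood is then at least $\prod_i\bar f(y_i)$.

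The event in (a) therefore forces $\inf_\pi R(\pi)\le-ra_N/2$, and (9) with $s=1$ bounds its probability. Likewise,

$$\mathrm{LBIC}(T)-\mathrm{LBIC}(S)\ge2\inf_{\pi\in\mathcal P_T}R(\pi)-a_N\big(c(S)-c(T)\big),$$

so (10) proves (b).

**Step 4: part (c).** If a decision has probability $p$ under $P$ and at most $\varepsilon$ under $P'$, data processing gives

$$p\log(1/\varepsilon)\le\mathrm{KL}(P\|P')+\log2. \tag{11}$$

Let $\bar P$ be the law of the data after a uniformly random reordering of the experiments. We show that $\mathrm{KL}(\bar P\|\bar f^{\otimes N})\le C$. This bound and its proof through permanents are due to Han and Niles-Weed [2024]; we include the argument for completeness.

The matrix $A_{ij}=N^{-1}\int\ell_{v_i}\ell_{v_j}/\bar f\,d\gamma$ is positive semidefinite and doubly stochastic. Its trace is at most $\int F^3d\gamma$, and its entries are at least $\kappa/N$, where $\kappa=\int F^{-3}d\gamma$. Its eigenvalues are therefore $\lambda_1=1$ and $\lambda_2,\dots,\lambda_N\in[0,1-\kappa]$.

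Let $\zeta$ be a circular complex Gaussian vector with covariance $A$. Wick's formula gives $\operatorname{perm}A=\mathbb E\prod_i|\zeta_i|^2\le N^{-N}\mathbb E|\zeta|^{2N}$. Also, $|\zeta|^2$ is a sum of independent exponential variables with means $\lambda_k$. Hence

$$1+\chi^2(\bar P\|\bar f^{\otimes N})=\frac{N^N}{N!}\operatorname{perm}A\le\sum_{j_1+\dots+j_N=N}\ \prod_k\lambda_k^{j_k}\le\prod_{k\ge2}\frac1{1-\lambda_k}\le e^{\operatorname{tr}A/\kappa}.$$

The bound follows from $\mathrm{KL}\le\log(1+\chi^2)$.

Every marginal of $\bar P$ is $\bar f$, so

$$\mathrm{KL}(\bar P\|f_\pi^{\otimes N})=\mathrm{KL}(\bar P\|\bar f^{\otimes N})+NK(\pi).$$

For $\pi\in\mathcal P_T$, the law $f_\pi^{\otimes N}$ is a mixture of laws of data whose records obey $T$. The rule selects $S$ under it with probability at most $\varepsilon$. Applying (11) and minimizing over $\pi$ proves (c). ∎

Consistency now follows from a condition on the noise-free records alone.

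**Corollary.** *Let $c$ be integer-valued and let the records obey a fixed model $S$. Suppose there is $\delta>0$ such that*

$$\frac1N\sum_i\operatorname{dist}(v_i,\mathcal V_{T,\xi})\ge\delta$$

*for all large $N$, all $T\ne S$ with $c(T)\le c(S)$, and all $\xi$. Then the LBIC selects $S$ with probability tending to one whenever $H_N\log N\ll a_N\ll N$.*

*Proof.* The box $\mathcal V$ is compact in $\ell^2$, so its probability measures form a compact set in the Wasserstein distance $W_1$. By (5), the map $\pi\mapsto f_\pi$ is continuous into $L^1(\gamma)$. It is injective because moments determine $\pi$, and hence its inverse is uniformly continuous.

The hypothesis keeps the empirical measure at $W_1$-distance at least $\delta$ from each such $\mathcal P_T$. Pinsker's inequality then bounds $\Delta_T/N$ below, uniformly in $T$. Apply Theorem 1(b) with $\eta=1/2$ and $x=H_N$. ∎

### 2.2 A single trajectory

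Now let $v_1,\dots,v_n\in\mathcal V$ be the records of one solution over successive unit time intervals. The trajectory obeys $T$ if the whole sequence comes from one solution of $T$. The equations are autonomous, so every stretch of such a trajectory also obeys $T$.

Cut the data into $\lfloor n/L\rfloor$ blocks of length $L$, and treat each block as an experiment with box $\mathcal V^L$. Let $\mathcal P_T^{L}$ and $\mathcal L_L(T)$ be the resulting objects in (2). Let $\mathcal L_L^*$ be the likelihood maximized over all $\pi$ on $\mathcal V^L$. We score a model by

$$J(T)+a_nc(T),\qquad J(T)=\max_{L\le L_n}2\log\frac{\mathcal L_L^*}{\mathcal L_L(T)}. \tag{12}$$

Assume $a_n/\sqrt n\to\infty$ and $a_n/n\to a\in[0,\infty)$. For each $L$, the term $CH_N$ in (9) is $O(\sqrt n)$; call it $E_{L,n}$. We fix $L_n\to\infty$ so slowly that $\log\sum_{L\le L_n}e^{E_{L,n}}=o(a_n)$.

For a stationary sequence of records, let $\mu_L$ be the law of $(v_1,\dots,v_L)$. The information per unit time against $T$ is

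$$I(T)=\sup_{L\ge1}\frac2L\inf_{\pi\in\mathcal P_T^L}\mathrm{KL}(f_{\mu_L}\|f_\pi).$$

**Theorem 2.** *Consider finitely many models with integer complexities.*

(a) *Uniformly over trajectories obeying $T$, criterion (12) selects a complexity of at least $c(T)+r$, $r\ge1$, with probability at most $e^{-(1-o(1))ra_n/2}$.*

(b) *Let $(v_i)$ be stationary, independent of the noise, and ergodic under every power of the shift, and let it obey $S$. If $I(T)>a(c(S)-c(T))$ for all $T\ne S$ with $c(T)\le c(S)$, then (12) selects $S$ with probability tending to one.*

(c) *Suppose a rule of any kind selects $S$ with probability $p$ under this process, and with probability at most $\varepsilon$ under every trajectory obeying $T$. Then $2p\log(1/\varepsilon)\le nI(T)+2\log2$.*

For $a>0$, part (c) shows that every consistent rule with guarantee (a) needs $I(T)\ge a(c(S)-c(T))$. For $a=0$, the criterion is consistent whenever any method can separate the process from each rival of no greater complexity with uniformly vanishing error. Chaotic solutions and partial observations are allowed, and no invariant measure has to be supplied.

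*Proof.* If the trajectory obeys $T$, apply (9) with $s=1$ at each block length. This gives

$$\mathbb P(J(T)\ge x)\le\exp(o(a_n)-x/2).$$

Since $J\ge0$ for all models, (a) follows. In the setting of (b), we also get $J(S)=o_P(a_n)$.

Fix $L$. By the ergodic theorem and the domination in (5), the block mixture $\bar f$ converges to $f_{\mu_L}$ in $L^2$ almost surely. With $F$ and $\gamma$ formed for blocks, the mean value theorem gives

$$\big|\mathrm{KL}(\bar f\|f_\pi)-\mathrm{KL}(f_{\mu_L}\|f_\pi)\big|\le\int|\bar f-f_{\mu_L}|\,(1+2\log F)\,d\gamma.$$

The right side tends to zero and does not depend on $\pi$. Condition on the records, use $\mathcal L_L^*\ge\prod_i\bar f(y_i)$, and apply (10) with $x=\sqrt n$. As $L$ and $\eta$ are arbitrary, $J(T)/n\ge I(T)-o_P(1)$. This excludes every $T\ne S$ with $c(T)\le c(S)$, and (a) excludes the others.

For (c), the data have law $f_{\mu_n}$. Apply (11) against $f_\pi$ and minimize over $\pi\in\mathcal P_T^n$. ∎

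### 2.3 A closed form for regression libraries

Most discovery methods first build a table whose columns are the time derivative and the library terms, and then use only its Gram matrix. For these methods, the optimal criterion has a closed form and the weight $\log N$ is sufficient.

Write the table as $X=M+E\in\mathbb R^{N\times q}$, with $q$ fixed. The rows of $E$ are independent and, after whitening, $\mathcal N(0,I_q)$. The clean table $M$ may vary arbitrarily with $N$, with no bound on its size or collinearity. A model $S$ is a set $\Theta_S$ of unit vectors, namely the whitened and normalized versions of $(1,-\xi)$. The table obeys $S$ if $M\theta=0$ for some $\theta\in\Theta_S$.

Put $W=X^\top X$ and $\bar W=M^\top M+NI_q$. For positive definite $A$, define

$$j_A(\theta)=\theta^\top A\theta-N+N\log(N\theta^\top A^{-1}\theta).$$

The criterion and its information are

$$\inf_{\theta\in\Theta_S}j_W(\theta)+a_Nc(S),\qquad \Delta_T^\circ=\inf_{\theta\in\Theta_T}j_{\bar W}(\theta). \tag{13}$$

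The statistic $j_W$ is the Gaussian likelihood ratio for the hypothesis that the row covariance $\Sigma$ satisfies $\Sigma\theta=\theta$. It is a relative of the tests of Anderson [1963] and Kleibergen [2002]. Gaussian random effects have also been used for incidental parameters in regression with many instruments [Kolesár, 2018]. What we add is optimality at every clean table.

**Theorem 3.** *Let $a_N\to\infty$ and $a_N=o(N)$; for example, $a_N=\log N$.*

(a) *Uniformly over tables obeying $T$, the probability that some model of complexity at least $c(T)+r$, $r\ge1$, scores no worse than $T$ is at most $e^{-(1-o(1))ra_N/2}$.*

(b) *If the tables obey $S$ and, for some fixed $0<\eta<1$,*

$$\inf_{T\ne S}\big[(1-\eta)\Delta_T^\circ-a_N(c(S)-c(T))\big]\to\infty,$$

*then $S$ is the unique minimizer with probability tending to one.*

(c) *Suppose a rule depending only on $W$ selects $S$ with probability $p$ at $M$, and with probability at most $\varepsilon$ at every table obeying $T$. If $\Delta_T^\circ=o(N)$, then $2p\log(1/\varepsilon)\le(1+o(1))\Delta_T^\circ+O(1)$.*

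*Proof.* Let $\varphi(t)=t-1-\log t$. Given $\theta$, rotate the columns into $x=X\theta$ and the remaining block $X_\perp$, which are independent. Let $P$ project onto the columns of $X_\perp$, and put $B=|x-Px|^2=1/(\theta^\top W^{-1}\theta)$. Then

$$j_W(\theta)=|Px|^2+N\varphi(B/N)\ge0.$$

**Part (a).** If $M\theta=0$, then $|Px|^2$ and $B$ are independent $\chi^2$ variables with $q-1$ and $N'=N-q+1$ degrees of freedom. For fixed $0<t<1$ and large $N$, direct integration gives

$$\mathbb Ee^{tN\varphi(B/N)/2}=\Big(\frac N{2e}\Big)^{tN/2}(1-t)^{-(N'-tN)/2}\,\frac{\Gamma((N'-tN)/2)}{\Gamma(N'/2)}.$$

By Stirling's formula this tends to $(1-t)^{-1/2}$. Thus $\mathbb Ee^{tj_W(\theta)/2}\to(1-t)^{-q/2}$, regardless of $M$. Markov's inequality proves (a).

**Part (b).** Minimizing over the block of $\Sigma$ on $\theta^\perp$ gives

$$j_A(\theta)=N\min_{\Sigma\succ0,\ \Sigma\theta=\theta}\ \sum_{k=1}^q\varphi\big(\lambda_k(\Sigma^{-1}A/N)\big). \tag{14}$$

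Let $\zeta=\|\bar W^{-1/2}W\bar W^{-1/2}-I_q\|_{\rm op}$. We have

$$W-\bar W=M^\top E+E^\top M+(E^\top E-NI_q).$$

Since $\|\bar W^{-1/2}M^\top\|_{\rm op}\le1$ and $\bar W\succeq NI_q$, second moments give $\mathbb E\zeta^2=O(1/N)$ uniformly in $M$.

Replacing $\bar W$ by $W$ multiplies each ordered eigenvalue in (14) by some $z$ with $|z-1|\le\zeta$. We use

$$\varphi(tz)=\varphi(t)+\varphi(z)+(t-1)(z-1),\qquad |t-1|\le2\varphi(t)+\sqrt{2\varphi(t)}.$$

The inequality follows from $\varphi(t)\ge(t-1)^2/(2+2|t-1|)$. When $\zeta\le\eta/4$, these relations yield $\varphi(tz)\ge(1-\eta)\varphi(t)-\zeta^2/\eta$. Therefore

$$j_W(\theta)\ge(1-\eta)j_{\bar W}(\theta)-qN\zeta^2/\eta\quad\text{for all }\theta.$$

If $M\theta=0$, the choice $\Sigma=\bar W/N$ in (14) gives $j_W(\theta)\le qN\zeta^2$. As $N\zeta^2=O_P(1)$, (b) follows.

**Part (c).** Choose $\theta\in\Theta_T$ with $j_{\bar W}(\theta)\le\Delta_T^\circ+1$, and put $m=M\theta$. The table $M'=M-m\theta^\top$ obeys $T$. Define

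$$\kappa_1=m^\top M_\perp\bar W_\perp^{-1}M_\perp^\top m,\qquad \kappa_2=|m|^2-\kappa_1\ge0.$$

A Schur complement gives $j_{\bar W}(\theta)=\kappa_1+N\varphi(1+\kappa_2/N)$. Hence $|m|^2=o(N)$ and $j_{\bar W}(\theta)=\kappa_1+(1+o(1))\kappa_2^2/(2N)$.

The block $X_\perp$ has the same law under $M$ and $M'$. Given this block, $W$ is a function of the independent variables $Px$ and $B$. We bound their contributions to the divergence separately.

The contribution of $Px$ is $\frac12\mathbb E|Pm|^2$. Splitting on the event $\zeta\le\zeta_0$, we obtain

$$\mathbb E|Pm|^2\le\frac{\kappa_1+q|m|^2/N}{1-\zeta_0}+\frac{|m|^2\,\mathbb E\zeta^2}{\zeta_0^2}=(1+o(1))\kappa_1+o(1)$$

if $\zeta_0\to0$ slowly enough.

Under $M$, the variable $B$ is conditionally a noncentral $\chi^2_{N'}$ with noncentrality $N'\tau^2\le|m|^2$. It is distributed as the squared norm of $N'$ independent draws from $\frac12\mathcal N(\tau,1)+\frac12\mathcal N(-\tau,1)$. For such a draw $Y$, the divergence from $\mathcal N(0,1)$ is

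$$\mathbb E\log\cosh(\tau Y)-\tau^2/2=\tau^4/4+O(\tau^6).$$

So $B$ contributes at most $(1+o(1))|m|^4/(4N)=(1+o(1))\kappa_2^2/(4N)+o(\kappa_1)$.

The divergence between the two laws of $W$ is thus at most $(\frac12+o(1))j_{\bar W}(\theta)+o(1)$. Inequality (11) completes the proof. ∎

Part (b) extends to the non-Gaussian errors of nonlinear libraries. Let $X_1,X_2$ be independent unbiased estimates of $M$, each with independent rows of bounded covariance, and put

$$W=\tfrac12(X_1^\top X_2+X_2^\top X_1)+NI_q.$$

The same second-moment calculation gives $\mathbb E\zeta^2=O(1/N)$, which is all that (b) uses. We claim (a) and (c) only for the Gaussian table.

Such estimates exist for weak forms of the terms $\partial^\alpha(u^j)$ and any bounded weak solution, including Burgers' solutions with shocks. In each window, evaluate the integrals on two independent batches of uniformly sampled points. Replace each power of a noisy value by the corresponding monic Hermite polynomial to remove the bias, as in the centered library of Wentz and Doostan [2022].

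## 3 Necessity of a new likelihood and a larger penalty for identifying governing equations

The LBIC differs from the conventional BIC in two ways, which raises the question: *Could either the least-squares likelihood or the weight $\log N$ have been kept?*

For the likelihood, consider an idealized table for Burgers' equation $u_t=5uu_x+\nu u_{xx}$, with $\nu=0$ or $\nu=1$. All three columns carry independent $\mathcal N(0,1)$ errors. In both cases, let the clean library $\Phi=(uu_x,u_{xx})$ satisfy

$$\frac1N\Phi^\top\Phi=\Gamma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

**Proposition 1.** *Consider $N\log\mathrm{RSS}$ plus a penalty, and any deterministic sequence $a_N>0$. Suppose the extra penalty for adding $u_{xx}$ to $uu_x$ is $O_P(a_N)$ when $\nu=0$. Suppose it exceeds a fixed positive multiple of $a_N$ with probability tending to one when $\nu=1$. Then the criterion is inconsistent in at least one of the two cases.*

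*Proof.* The noisy Gram matrix divided by $N$ is within $O_P(N^{-1/2})$ of its mean. The least-squares coefficients therefore show the classical errors-in-variables bias:

$$\hat\xi=(\Gamma+I)^{-1}\Gamma\begin{pmatrix}5\\ \nu\end{pmatrix}+O_P(N^{-1/2}).$$

The limit is $(25/8,-5/8)$ for $\nu=0$ and $(3,0)$ for $\nu=1$. The gain in $N\log\mathrm{RSS}$ from adding $u_{xx}$ is of order $N\hat\xi_2^2$. It is thus of order $N$ when the term is spurious, and $O_P(1)$ when it is real. Rejecting the spurious term requires $\liminf a_N/N>0$, and then the real term is rejected too. ∎

This covers the BIC with any weight. It covers the ICOMP [Bozdogan and Haughton, 1998] computed from the coefficient covariance, whose complexity rises from $0$ to the limit $\log(3/\sqrt8)$. It also covers the UBIC [Thanasutives et al., 2024] with deterministic weights. Its normalized uncertainties converge to constants, and for $\nu=1$ the second term raises the standard errors without changing the limiting coefficients.

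Criterion (13), with $a_N=\log N$ and $c(S)=|S|$, is consistent in both cases. Indeed, $M^\top M/N$ is fixed and has a one-dimensional null space, so every wrong model of no greater size has $\Delta_T^\circ$ of order $N$.

For the weight, compare $T:\ u_t=0$ with $S:\ u_t=\xi u_x$ on the unit square. Suppose $D_N$ of the basis functions with $b_k\ge N^{-1/2}$ are travelling waves $\sqrt2\cos(2\pi j(x+t))$, $j\ge1$.

**Proposition 2.** *Let $a_N\to\infty$ with $a_N=o(D_N)$, and fix $A>0$. Suppose a rule selects $S$ with probability at most $e^{-a_N/4}$ whenever the records obey $T$. Then there are records obeying $S$, with $\Delta_T=Aa_N$, at which it selects $S$ with probability $o(1)$.*

*Proof.* We use the random-sign construction of nonparametric testing [Ingster and Suslina, 2003]. Let every record equal $v=\tau N^{-1/2}\sum\pm e_k$, summed over the $D_N$ waves, where $\tau^2=Aa_N/D_N$. For large $N$ we have $v\in\mathcal V$.

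The waves are orthogonal to all time-independent functions. Hence $K(\pi)\ge|v|^2/2$ on $\mathcal P_T$, with equality at the point mass at zero, and $\Delta_T=Aa_N$.

Average the data law over the signs. Relative to zero records, it has $1+\chi^2=\cosh(\tau^2)^{D_N}$. Its divergence is therefore at most $D_N\tau^4/2=o(a_N)$. By (11), the average probability of selecting $S$ is $o(1)$, so the same holds for some choice of signs. ∎

Take $b_k=k^{-\beta}$ with $\beta>1$, and let every second basis function be such a wave. Then $D_N$ is of order $N^{1/(2\beta)}$, while (4) gives $H_N\le N^{1/(2\beta)+o(1)}$. For $a_N=N^\sigma$ with $\sigma>0$, the transition is therefore at

$$\sigma=\frac1{2\beta}.$$

Above this value, the LBIC attains the information limit for every family of equations. Below it, no rule comes within a constant factor of that limit at all records, even for the transport equation. Equation (4) thus supplies the automatic choice of $a_N$, with an exponent that cannot be improved in general.

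The optimality results assume Gaussian noise of known covariance, and Theorems 1 and 2 use known bounds on the records. Evaluating (2) requires a concave maximization over mixtures of solutions for each $\xi$, which can be expensive. Whether a criterion as simple as (13) can reach the full limit (3) for nonlinear equations remains open.
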